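\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\title{\textbf{Tree Search with Spectral Refinement for Planning\\ with Dynamical Systems at the Optimal Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Spectral Expansion Tree Search (SETS), due to Rivi\`ere, Lathrop and Chung, plans in a continuous deterministic Markov Decision Process by branching along the eigenvectors of a controllability Gramian. Its guarantee contains a steady-state error that no amount of computation removes. We introduce Spectral Refinement Tree Search (SRTS), which refines inputs one digit at a time and uses the Gramian to merge branches before their inputs are fully chosen. SRTS converges to the exact optimum. With $n$ states and $m$ inputs, its error after the work of $\ell$ rollouts is $\widetilde O(\ell^{-1/n})$ for every Lipschitz state reward, provided the dynamics are input-affine or the Gramian has rank $m$. No algorithm has a better exponent, and gridding the states and inputs gives only $\ell^{-1/(n+m)}$. For arbitrary twice continuously differentiable dynamics the error is $\widetilde O(\ell^{-1/(n+m/2)})$, and the number of model evaluations can be made minimax optimal up to logarithms. No convexity, controllability or action gap is assumed.
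\end{abstract}

\section*{Introduction}

A planner for a physical system has to replace a continuum of motions by a finite search. The replacement determines both the cost of the search and the quality of the best plan it can find.

Rivi\`ere, Lathrop and Chung~\cite{sets} proposed to search over at most $2n$ motions per node, each lasting $H$ time steps and each following an eigenvector of the local controllability Gramian. For twice differentiable dynamics and Lipschitz state rewards, their main result \cite[Theorem 3]{sets} bounds the error of the value estimate after $\ell$ rollouts by
\begin{equation}\label{eq:sets}
\frac{\kappa_4}{\sqrt{\ell}}+\frac{\kappa_0+\gamma^H}{1-\gamma^H}\left(\kappa_1(1+\kappa_2\Delta t)^H+\kappa_3\right).
\end{equation}
Here $\gamma$ is the discount factor, $\Delta t$ is the time step, and the $\kappa_i$ depend on the problem. The second term does not decrease with $\ell$. The constant $\kappa_4$ depends on the action gaps and grows with the number of paths in the tree.

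The classical way to remove such an error is to refine a grid of states and a grid of inputs. With Lipschitz rewards, accuracy $\varepsilon$ calls for about $\varepsilon^{-n}$ states and $\varepsilon^{-m}$ inputs, and a time step costs the product $\varepsilon^{-(n+m)}$. A product of this kind also appears in recent finite-sample guarantees for pruned forward search~\cite{dft}. It is known how to avoid the product when the problem has convex and separable structure~\cite{conj}.

This paper removes the steady-state error and avoids the product without such structure. Our algorithm, Spectral Refinement Tree Search (SRTS), rests on one observation. Once an input has been fixed to precision $s$, the remaining correction has the same effect, up to $O(\varepsilon)$, at any two states within distance $\varepsilon/s$. So the finer the input becomes, the less the search needs to remember about the state it came from. The Gramian identifies the differences between predicted successors that the remaining correction can absorb. Pruning in cells of that shape keeps about $\varepsilon^{-n}$ nodes at every precision.

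We bound the error and the size of the resulting tree, combine the bounds into an anytime guarantee that replaces~\eqref{eq:sets}, and prove lower bounds that hold for all algorithms.

\section*{Results}

The results are theoretical. We describe their consequences here and state them precisely in Methods.

\subsection*{Spectral expansion retains an error at every branch length}

A sharper analysis of SETS cannot remove the second term of~\eqref{eq:sets}. Take states and inputs in $[-1,1]$, dynamics $F(x,u)=u$, initial state $0$, no terminal reward, and stage reward $R(x)=\max\{0,1-|2x-1|\}$. In Algorithm~1 of~\cite{sets} the controllability matrix is $[0,\dots,0,1]$, the feedback gain is zero, and the two branches apply the inputs $(0,\dots,0,\pm1)$. Every state in the tree lies in $\{0,\pm1\}$, so SETS collects no reward for any $H$ and $\ell$. The constant input $1/2$ collects reward $1$ at every state after the first.

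\subsection*{Spectral refinement reaches the optimal exponent}

Table~\ref{tab} lists the cost of finding an $\varepsilon$-optimal plan. In the first two rows the number of inputs has left the exponent, and the lower bound is matched.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Dynamics & Cost measure & SRTS & Lower bound\\ \hline
Input-affine, any $m$ and any rank & operations & $n$ & $n$\\
Nonlinear, Gramian of rank $m$ & operations & $n$ & $n$\\
Arbitrary $C^2$ & model evaluations & $\max\{n,\frac{n+m}2\}$ & $\max\{n,\frac{n+m}2\}$\\
Arbitrary $C^2$ & operations & $n+\frac m2$ & $\max\{n,\frac{n+m}2\}$\\ \hline
\end{tabular}
\caption{Exponent $p$ in the cost $\varepsilon^{-p}$, up to logarithms, for Lipschitz state rewards. Enumerating state and input grids has $p=n+m$ in every row.}
\label{tab}
\end{table}

The tracked vehicle and the still-air quadrotor of~\cite{sets} are input-affine. With a Lipschitz state reward, and on a compact region where the model is smooth, their exponents drop from $7$ to $5$ and from $16$ to $12$. In the second row the reward may also contain a smooth input penalty. If the reachable states form a set of dimension $d<n$, then $d$ replaces $n$ in every upper bound, and the algorithm need not know $d$. Finally, when $m\le n$, the exponent $n$ is attained for almost every linear perturbation of the dynamics, with no rank condition.

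\section*{Discussion}

\subsection*{Dynamic programming and fast transforms}

Kolarijani and Mohajerin Esfahani~\cite{conj} reduce the cost of a Bellman update from the product of the grid sizes to their sum. Their result concerns a constant input matrix and separable costs, and it passes through conjugate duality, which relies on convexity. SRTS allows a state-dependent input matrix, nonlinear dependence on the input, and nonconvex rewards.

We borrow the idea of refining one variable while coarsening another, with the product of the two resolutions held fixed, from multilevel Radon transforms~\cite{brady,brandt} and butterfly algorithms~\cite{butterfly}. Those methods evaluate linear integral operators. Here the idea is applied to a maximum over reachable sets, with input constraints and with Jacobians that may lose rank. Covering the image of a smooth map by means of its singular values goes back at least to Yomdin~\cite{yomdin}.

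\subsection*{Sampling-based motion planning}

Keeping one node among several nearby ones is the basis of Stable Sparse RRT~\cite{sst}, the generalized label correcting method~\cite{glc}, and tree-structured dynamic programming~\cite{tsa}. The closest recent work is that of Deshpande and How~\cite{dft}, who prove deterministic finite-sample guarantees for differentially flat systems in continuous time. Their computation bound is the size of a command set multiplied by the size of the pruned tree. All of these methods prune after an input has been applied, whereas SRTS also prunes while the input is being chosen. Gramians were used to define steering costs and neighborhoods in~\cite{webb,schmerling}, and to define branches in~\cite{sets}.

\subsection*{Reinforcement learning}

Optimistic planning with continuous actions~\cite{opc} and continuous-action Monte Carlo Tree Search~\cite{hoot,dam} refine their inputs, so they are not tied to a fixed set of motions. They refine separately along each branch and do not share that work between branches. Belomestny~\cite{belomestny} determines minimax simulator exponents for finitely many actions, with computation free of charge. His treatment of deterministic dynamics uses interpolation of the model, and our bound on model evaluations uses the same standard device. Our lower bounds follow the usual method of hiding a local perturbation, applied to dynamic programming by Chow and Tsitsiklis~\cite{chow}.

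\subsection*{Significance}

To our knowledge, SRTS is the first planner for these nonlinear and nonconvex problems whose total work per time step is, up to logarithms, that of reading the reward on a state grid. Its plans are exact trajectories of the model, and its guarantee is deterministic.

The result has limits. The constants grow at least exponentially with the dimensions, each refinement creates up to $3^m$ children, and we make no claim of real-time performance. The search is breadth-first and does not use the bandit rule of SETS. For non-affine dynamics whose Gramian has rank below $m$, the optimal number of operations remains open, as the last row of Table~\ref{tab} shows.

\section*{Methods}

\subsection*{Problem formulation}

After a change of units, the state space is a compact set $X\subseteq[0,1]^n$ and the input space is $U=[0,1]^m$. Fix a horizon $K$, a discount $\gamma\in(0,1]$ and an initial state $x_0$. A plan $u_1,\dots,u_K\in U$ generates the states $x_{k+1}=F(x_k,u_{k+1})$ and has return
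\[
\sum_{k=0}^{K-1}\gamma^kR(x_k,u_{k+1})+\gamma^KD(x_K).
\]
Let $V^*$ be the largest return. In~\cite{sets} the sum runs from $1$ to $K$. For state rewards, that convention is recovered by replacing $D$ with $R+D$ and subtracting $R(x_0)$.

Let $Y_k$ be the set of states reachable in exactly $k$ steps, and let $Y=Y_0\cup\dots\cup Y_K$. We require $Y\subseteq X$, which is automatic if $F$ maps into $X$ as in~\cite{sets}. Unmarked norms are Euclidean or operator norms, and $u^{(i)}$ is the $i$th coordinate of $u$.

\begin{assumption}\label{a:main}
The terminal reward $D$ is Lipschitz. There are known constants $L>0$ and $M\in[0,L]$ such that each $\Psi\in\{F,R\}$ is continuously differentiable in $u$ and satisfies, on $X\times U$,
\begin{gather*}
\|\Psi(x,u)-\Psi(x',u)\|\le L\|x-x'\|,\qquad \|\nabla_u\Psi(x,u)\|\le L,\\
\|\nabla_u\Psi(x,u)-\nabla_u\Psi(x',u')\|\le L\|x-x'\|+M\|u-u'\|.
\end{gather*}
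\end{assumption}

Input-affine problems have $M=0$. No derivative in $x$ is required. The setting of~\cite{sets} is the following special case.

\begin{assumption}\label{a:sets}
$F$ is $C^2$ on a neighborhood of $X\times U$, $R$ depends only on the state, and $R$ and $D$ are Lipschitz.
\end{assumption}

Under Assumption~\ref{a:sets}, a cutoff extends $F$ to $\R^{n+m}$ with bounded first and second derivatives. Assumption~\ref{a:main} then holds with $M=L$, where $L$ bounds these derivatives and the Lipschitz constant of $R$. Two conventions are made explicit here. The assumption in~\cite{sets} places $U$ inside a box, and we take it to be the whole box, as the clipping step and Lemma~3 of that paper do. We also ask that $D$ be Lipschitz, since Lemma~1 there uses Lipschitz value functions.

Define $V_k$ on $Y_k$ by $V_K=D$ and $V_k(x)=\max_u\{R(x,u)+\gamma V_{k+1}(F(x,u))\}$, so that $V^*=V_0(x_0)$. Since $\operatorname{Lip}V_k\le L+\gamma L\operatorname{Lip}V_{k+1}$, these functions have a common Lipschitz constant $L_V$. Put
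\[
\Lambda=L(1+\gamma L_V)\sum_{k=0}^{K-1}\gamma^k .
\]

Write $B=\nabla_uF$. For a matrix $G$ with $q$ columns, let $\sigma_1(G)\ge\dots\ge\sigma_q(G)$ be the square roots of the eigenvalues of $G^\top G$. The nonzero numbers $\sigma_i(B)^2$ are the nonzero eigenvalues of the one-step controllability Gramian $BB^\top$. Let $\rho$ be the least rank of this Gramian on $X\times U$. If $\rho\ge1$, then $\sigma_*=\min_{X\times U}\sigma_\rho(B)$ is positive by compactness. If $\rho=0$, put $\sigma_*=\infty$.

Finally, fix $A\ge1$ and $d\in[1,n]$ with the following property. For all $0<\tau_1\le\tau_2$, the part of $Y$ in any ball of radius $\tau_2$ can be covered by at most $A(\tau_2/\tau_1)^d$ balls of radius $\tau_1$. The choice $d=n$, $A=3^n$ is always valid.

\subsection*{Tree Search}

SRTS, given in Algorithm~\ref{alg}, runs passes $J=1,2,\dots$ and keeps the best plan found. Pass $J$ uses
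\[
\delta=2^{-J},\qquad \mu=\max\{M/L,\delta\}\in[\delta,1].
\]
At time $k$ it holds a set $\cN_k$ of pairs $(x,g)$. The state $x$ is reached by an actual input sequence, stored through parent pointers, and $g$ is the discounted reward collected along the way. The next input is chosen over levels $j=0,\dots,J$. A \emph{node} of level $j$ is a triple $(x,g,u)$ with $(x,g)\in\cN_k$ and $u\in U\cap2^{-j}\mathbb Z^m$.

\begin{algorithm}[ht]
\caption{Spectral Refinement Tree Search (SRTS)}\label{alg}
store the plan with all inputs zero\;
\For{$J=1,2,\dots$}{
 $\cN_0=\{(x_0,0)\}$\;
 \For{$k=0,\dots,K-1$}{
  $\cP=\mathrm{Prune}_{k,0}\{(x,g,u):(x,g)\in\cN_k,\ u\in\{0,1\}^m\}$\;
  \For{$j=1,\dots,J$}{
   $\cP=\mathrm{Prune}_{k,j}\{(x,g,u+2^{-j}z):(x,g,u)\in\cP,\ z\in\{-1,0,1\}^m,\ u+2^{-j}z\in U\}$\;
  }
  $\cN_{k+1}=\{(F(x,u),\,g+\gamma^kR(x,u)):(x,g,u)\in\cP\}$\label{line:step}\;
 }
 $\widehat V_J=\max\{g+\gamma^KD(x):(x,g)\in\cN_K\}$\;
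 store the maximizing plan if it beats the stored one\;
}
\end{algorithm}

\subsection*{Spectral Pruning Operator}

At level $j$, define the scales
\[
s=2^{-j},\qquad t=2^j\delta,\qquad r=\min\{1,t/\mu\},\qquad a=\min\{r,s\},\qquad b=\max\{r,s\}.
\]
Here $s$ is the current precision of the input, while $t$ and $r$ are the precisions to which the state and the input are remembered. The \emph{label} of a node, or of a pair $(x,u)$, is
\[
\big(\lfloor x/t\rfloor,\ \lfloor u/r\rfloor,\ \{i:u^{(i)}=0\},\ \{i:u^{(i)}=1\}\big),
\]
with floors taken coordinatewise. Nodes with the same label form a \emph{group}. They share the set $I=\{i:0<u^{(i)}<1\}$ of unsaturated inputs. Let $P$ be the coordinate projection of $\R^m$ onto these inputs.

The operator may use predictions $\widehat F,\widehat B$ of $F,B$, provided that at every node
\begin{equation}\label{eq:pred}
\|\widehat F-F\|\le L\delta,\qquad \|\widehat B-B\|\le L\sqrt{\mu\delta}.
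\end{equation}
By default the predictions are exact. Line~\ref{line:step} always uses the exact model.

In each group, choose any node $(\bar x,\bar g,\bar u)$ and put $\bar B=\widehat B(\bar x,\bar u)P$. Let $e_1,\dots,e_n$ be orthonormal eigenvectors of the Gramian $\bar B\bar B^\top$, with eigenvalues $\lambda_i$. Define lengths and a gain by
\[
h_i=a\sqrt{\lambda_i}+L\delta,\qquad
\cK=\sum_{i:\lambda_i>0}\frac{a}{h_i\sqrt{\lambda_i}}\,\bar B^\top e_ie_i^\top .
\]
Partition $\R^n$ into \emph{tiles}, on each of which the integers $\lfloor4\sqrt n\,e_i^\top y/h_i\rfloor$, $1\le i\le n$, are constant. A node of the group \emph{occupies} the tile containing $\widehat F(x,u)$. In each occupied tile of each group, $\mathrm{Prune}_{k,j}$ keeps one node with the largest score
\begin{equation}\label{eq:score}
g+\gamma^k\big(R(x,u)-\nabla_uR(\bar x,\bar u)\,\cK\,\widehat F(x,u)\big).
\end{equation}
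For state rewards the last term is zero.

A node costs a bounded number of model evaluations, dictionary lookups and matrix operations, including at most one eigendecomposition. As in~\cite{sets}, arithmetic is exact. A SETS rollout through new nodes simulates $K$ steps, so we compare $\ell$ rollouts with a budget of $K\ell$ nodes.

Under Assumption~\ref{a:sets} we also consider \emph{cached} SRTS, run with $M=L$. Each pass divides $\R^{n+m}$ into cubes of diameter $\sqrt\delta$. At the first pair requested in a cube, it evaluates $F$ and its Jacobian. The resulting first-order Taylor model supplies $\widehat F$ and $\widehat B$ throughout the cube. Since $\mu=1$, these predictions satisfy~\eqref{eq:pred}.

\subsection*{Theoretical Results}

Assumption~\ref{a:main} is in force throughout, and the proofs are in the Supplementary Materials. The first result bounds the error of one pass.

\begin{theorem}\label{t:error}
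For every $J\ge1$,
\[
0\le V^*-\widehat V_J\le3(n+m)\,\Lambda\,(J+2)\,2^{-J}.
\]
\end{theorem}

The proof shows that a surviving node can imitate any node pruned in its favor, by adding to its input a correction computed with $\cK$. Each level then loses only $O(\delta)$.

The second result bounds the size of a pass by the spectrum of the Gramian. Put
\[
\psi(\sigma)=\frac{L\mu+\sigma}{L\sqrt{\mu\delta}+\sigma},\qquad
\cS(\delta)=\max_{(x,u)\in X\times U}\prod_{i=1}^m\psi\big(\sigma_i(B(x,u))\big).
\]

\begin{theorem}\label{t:size}
There is a constant $C=C(n,m,A)$ such that pass $J$ generates at most $CKJ\,\delta^{-d}\,\cS(\delta)$ nodes, and $|\cN_k|\le C\delta^{-d}$ for all $k$. If $M=0$, then $\cS(\delta)=1$. In general,
\[
\cS(\delta)\le(1+M/\sigma_*)^\rho\,\delta^{-(m-\rho)/2}.
\]
\end{theorem}

The input-affine case with $d=n$ explains the count. There are about $t^{-n}$ groups. The successors in a group lie within $O(t)$ of a Gramian ellipsoid, and a tile is comparable to this neighborhood scaled by $s$. Each group therefore keeps about $s^{-n}$ nodes, for a total of $(st)^{-n}=\delta^{-n}$.

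Together the two results give the main theorem.

\begin{theorem}\label{t:main}
Let $\ell\ge2$, and let $\widehat V(\ell)$ be the return of the stored plan when the budget runs out.
\begin{enumerate}
\item[(a)] Put $p=d$ if $M=0$, and $p=d+(m-\rho)/2$ otherwise. With a budget of $K\ell$ nodes, SRTS satisfies
\[
0\le V^*-\widehat V(\ell)\le\kappa\,\Lambda\,\frac{(\log\ell)^{1+1/p}}{\ell^{1/p}},
\]
where $\kappa$ depends only on $n$, $m$, $A$ and $M/\sigma_*$.
\item[(b)] Under Assumption~\ref{a:sets}, put $p_*=\max\{d,(d+m)/2\}$. With a budget of $K\ell$ model evaluations, cached SRTS satisfies
\[
0\le V^*-\widehat V(\ell)\le\kappa\,\Lambda\,\frac{\log\ell}{\ell^{1/p_*}},
\]
where $\kappa$ depends only on $n$, $m$ and $A$.
\end{enumerate}
\end{theorem}

Unlike~\eqref{eq:sets}, these bounds tend to zero and involve neither action gaps nor the number of paths. The next result shows that for $m\le n$ the loss caused by a drop in rank is exceptional.

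\begin{theorem}\label{t:generic}
Let $m\le n$ and $F_E(x,u)=F(x,u)+Eu$ for $E\in[-1,1]^{n\times m}$. Choose $M=L\ge1$ so that Assumption~\ref{a:main} holds for every $F_E$. For Lebesgue almost every $E$ for which all $K$-step trajectories of $F_E$ from $x_0$ stay in $X$, there is $\kappa_E<\infty$ such that SRTS on $F_E$, with $K\ell$ nodes, has error at most $\kappa_E\,\ell^{-1/n}(\log\ell)^{1+(m+3)/n}$ for all $\ell\ge2$.
\end{theorem}

The condition on trajectories holds for all small $E$ if $Y$ lies in the interior of $X$.

The last result shows that the exponents $n$ and $\max\{n,(n+m)/2\}$ cannot be lowered. A \emph{model evaluation} here reveals $F$, $R$, $D$ and all their existing derivatives at one point of $X\times U$, reachable or not. The error of a plan is its loss in return, and the error of an estimate is its distance from $V^*$.

\begin{theorem}\label{t:lower}
Fix $n,m\ge1$, $K\ge n+2$ and $\gamma\in(0,1]$. There are constants $c,L>0$ with the following property. Let a randomized algorithm make at most $N\ge1$ model evaluations and output a plan or an estimate of $V^*$. Then among the problems satisfying Assumption~\ref{a:sets}, with all Lipschitz constants and derivative bounds at most $L$:
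\begin{enumerate}
\item[(a)] one with linear dynamics and $\rho=\min\{n,m\}$ has expected error at least $cN^{-1/n}$;
\item[(b)] one has expected error at least $cN^{-2/(n+m)}$.
\end{enumerate}
\end{theorem}

In particular, for $n\ge3$ no planner satisfies~\eqref{eq:sets} uniformly over this class with the second term deleted.

\section*{Supplementary Materials}

\subsection*{Supplemental Theoretical Analysis}

Lemmas~\ref{l:tile}--\ref{l:cover} give Theorem~\ref{t:error}, and Lemma~\ref{l:count} gives Theorem~\ref{t:size}. Lemma~\ref{l:schedule} converts the cost of a pass into the rates of Theorems~\ref{t:main} and~\ref{t:generic}. The lower bounds are proved last. Unless stated otherwise, $C$ denotes a constant that depends only on $n,m,A$ and may change from line to line.

The scales $s,t,r$ lie in $[\delta,1]$ and satisfy $st=\delta$, $ab=rs$ and $\mu r\le t$. Since $M\le L\mu$ and $\delta\le\mu$, it follows that
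\begin{equation}\label{eq:scales}
Mr\le Lt,\qquad Mrs\le L\delta,\qquad a\sqrt{\mu\delta}\le\sqrt{\mu rs\delta}\le\delta,\qquad r\sqrt{\mu\delta}\le t.
\end{equation}
Two pairs with the same label satisfy
\begin{equation}\label{eq:label}
\|x-x'\|\le\sqrt n\,t,\qquad\|u-u'\|\le\sqrt m\,r,\qquad P(u-u')=u-u'.
\end{equation}

\subsection*{Supplemental Analysis: Value Error}

We first show that a displacement within a tile can be produced, up to $O(\delta)$, by a small change of the unsaturated inputs.

\begin{lemma}\label{l:tile}
If $y$ and $y'$ lie in the same tile, then $w=\cK(y-y')$ satisfies
\[
Pw=w,\qquad\|w\|\le a/4,\qquad\|y-y'-\bar Bw\|\le L\delta/4.
\]
\end{lemma}

\begin{proof}
Write $y-y'=\sum_i\theta_ih_ie_i$. Then $|\theta_i|\le1/(4\sqrt n)$, so $\|\theta\|\le1/4$. The vectors $\bar B^\top e_i/\sqrt{\lambda_i}$ with $\lambda_i>0$ are orthonormal and fixed by $P$, and
\[
w=a\sum_{i:\lambda_i>0}\theta_i\,\bar B^\top e_i/\sqrt{\lambda_i}.
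\]
This gives the first two claims. Also $\bar Bw=a\sum_i\theta_i\sqrt{\lambda_i}\,e_i$, so $y-y'-\bar Bw=L\delta\sum_i\theta_ie_i$.
\end{proof}

\begin{lemma}\label{l:exchange}
Let $(x,g,u)$ be a node of level $j$ at time $k$, and let $(x',g',u')$ be the survivor in its group and tile. For every $v\in U$ with $\|v-u\|_\infty\le s/2$, there is $v'\in U$ with $\|v'-u'\|_\infty\le3s/4$ such that
\begin{align*}
\|F(x',v')-F(x,v)\|&\le3(n+m)L\delta,\\
g'+\gamma^kR(x',v')&\ge g+\gamma^kR(x,v)-3(n+m)\gamma^kL\delta.
\end{align*}
\end{lemma}

\begin{proof}
Put $\omega=v-u$, $w=\cK(\widehat F(x,u)-\widehat F(x',u'))$ and $v'=u'+\omega+w$. By Lemma~\ref{l:tile}, $\|v'-u'\|_\infty\le s/2+a/4\le3s/4$. For $i\notin I$, the $i$th coordinates of $u'+\omega$ and $v'$ both equal $v^{(i)}$. For $i\in I$, the $i$th coordinate of $u'$ is a multiple of $s$ in $(0,1)$, so it lies in $[s,1-s]$. Hence $u'+\omega$ and $v'$ belong to $U$, and so do the segments used below.

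For $\Psi\in\{F,R\}$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:split}
\Psi(x',v')-\Psi(x,v)=\big[\Psi(x',u')-\Psi(x,u)+\nabla_u\Psi(\bar x,\bar u)w\big]+T_1+T_2,
\end{equation}
where
\begin{align*}
T_1&=\int_0^1\big(\nabla_u\Psi(x',u'+\tau\omega)-\nabla_u\Psi(x,u+\tau\omega)\big)\,\omega\,\mathrm d\tau,\\
T_2&=\int_0^1\big(\nabla_u\Psi(x',u'+\omega+\tau w)-\nabla_u\Psi(\bar x,\bar u)\big)\,w\,\mathrm d\tau.
\end{align*}
By Assumption~\ref{a:main}, \eqref{eq:scales}, \eqref{eq:label} and $(r+s)a\le2rs$,
\begin{align}
\|T_1\|&\le\big(L\sqrt n\,t+M\sqrt m\,r\big)\frac{\sqrt m\,s}2\le\frac{\sqrt{nm}+m}2L\delta,\notag\\
\|T_2\|&\le\big(L\sqrt n\,t+M\sqrt m\,(r+s)\big)\frac a4\le\frac{\sqrt n+2\sqrt m}4L\delta.\label{eq:T2}
\end{align}
Thus $\|T_1\|+\|T_2\|\le\frac54(n+m)L\delta$.

For $\Psi=F$, note that $\widehat B(\bar x,\bar u)w=\bar Bw$. By Lemma~\ref{l:tile}, \eqref{eq:pred} and \eqref{eq:scales}, the bracket in~\eqref{eq:split} has norm at most
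\[
L\delta/4+2L\delta+L\sqrt{\mu\delta}\,a/4\le\tfrac52L\delta\le\tfrac54(n+m)L\delta.
\]
This proves the first inequality. For $\Psi=R$, comparing the scores~\eqref{eq:score} of the two nodes gives
\[
g'-g+\gamma^k\big[R(x',u')-R(x,u)+\nabla_uR(\bar x,\bar u)w\big]\ge0,
\]
and~\eqref{eq:split} yields the second inequality.
\end{proof}

\begin{lemma}\label{l:cover}
Put $\eta=3(n+m)(J+2)L\delta$. For every $k<K$, $(x^*,g^*)\in\cN_k$ and $u^*\in U$, there is $(y,g^+)\in\cN_{k+1}$ with
\[
\|y-F(x^*,u^*)\|\le\eta,\qquad g^+\ge g^*+\gamma^kR(x^*,u^*)-\gamma^k\eta.
\]
\end{lemma}

\begin{proof}
We follow a node $(x,g,u)$ and an input $v\in U$ through the levels, keeping $\|v-u\|_\infty\le s/2$ before each pruning. Start with $(x^*,g^*,u)$ and $v=u^*$, where $u$ is a vertex of $U$ nearest to $u^*$.

At each pruning, replace the node and $v$ as in Lemma~\ref{l:exchange}. In terms of the spacing $s$ of the next level, we then have $\|v-u\|_\infty\le3s/2$. So some $z\in\{-1,0,1\}^m$ gives $\|v-u-sz\|_\infty\le s/2$. Each coordinate of $u+sz$ is a multiple of $s$ within $s/2$ of $[0,1]$, and therefore lies in $[0,1]$. This child is generated, and we pass to it without changing $x$, $g$ or $v$.

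Each of the $J+1$ prunings moves $F(x,v)$ by at most $3(n+m)L\delta$ and lowers $g+\gamma^kR(x,v)$ by at most $\gamma^k$ times that amount. After the last one, $\|v-u\|\le\sqrt m\,\delta$. Replacing $v$ by $u$ changes $F$ and $R$ by at most $\sqrt m\,L\delta$, and Line~\ref{line:step} produces the required pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:error}]
The number $\widehat V_J$ is the return of a plan, so $\widehat V_J\le V^*$. Let
\[
\Theta_k=\max_{(x,g)\in\cN_k}\{g+\gamma^kV_k(x)\},
\]
so that $\Theta_0=V^*$ and $\Theta_K=\widehat V_J$. Apply Lemma~\ref{l:cover} to a maximizing pair and to an input attaining the maximum that defines $V_k$. This gives $\Theta_{k+1}\ge\Theta_k-\gamma^k\eta-\gamma^{k+1}L_V\eta$. Sum over $k$.
\end{proof}

Like the theorems of~\cite{sets}, ours are stated without an unsafe set $\Omega$. To impose one, delete its states from each $\cN_k$. Suppose a plan has states $x_k^*$ at distance more than $\eta\sum_{i<K}L^i$ from $\Omega$. Applying Lemma~\ref{l:cover} with the inputs of that plan gives, by induction, a state in $\cN_k$ within $\eta\sum_{i<k}L^i$ of $x_k^*$, which is not deleted. The pass then returns a safe plan whose return is at least that of the given plan minus $O(\eta)$, with a constant depending on $K$, $L$ and $\operatorname{Lip}D$.

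\subsection*{Supplemental Analysis: Tree Size}

Write $B_I$ for the submatrix formed by the columns of $B$ in $I$.

\begin{lemma}\label{l:count}
Consider a group of level $j$ with $|I|=q$, and let $(x^\circ,u^\circ)\in X\times U$ be any pair with its label. The number of survivors in the group is at most
\[
C\,(t/\delta)^d\,b^q\prod_{i=1}^q\psi\big(\sigma_i(B_I(x^\circ,u^\circ))\big).
\]
If $r=1$, it is at most $C(t/\delta)^d$.
\end{lemma}

\begin{proof}
Let $Z$ be the union of the occupied tiles, and put $\bar\sigma_i=\sigma_i(\bar B_I)$. The nonzero $\bar\sigma_i$ are the nonzero $\sqrt{\lambda_i}$, so every tile has volume
\begin{equation}\label{eq:tilevol}
\Big(\frac{L\delta}{4\sqrt n}\Big)^n\prod_{i=1}^q\Big(1+\frac{a\bar\sigma_i}{L\delta}\Big).
\end{equation}
We bound the volume of $Z$ by locating it in two ways.

\emph{$Z$ is close to the reachable set.} Let $y$ lie in the tile occupied by $(x,g,u)$, and put $w=\cK(y-\widehat F(x,u))$. By Lemma~\ref{l:tile}, $Pw=w$ and $\|w\|\le s/4$, so $u+w\in U$. The estimate~\eqref{eq:T2} with $\omega=0$ gives $\|F(x,u+w)-F(x,u)-B(\bar x,\bar u)w\|\le CL\delta$. Together with Lemma~\ref{l:tile}, \eqref{eq:pred} and \eqref{eq:scales}, this yields
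\begin{equation}\label{eq:near}
\|y-F(x,u+w)\|\le CL\delta,\qquad F(x,u+w)\in Y.
\end{equation}

\emph{$Z$ is close to an ellipsoid.} The vector $\xi=u+w-\bar u$ satisfies $P\xi=\xi$ and $\|\xi\|\le(\sqrt m+1)r$. Replace $x$ by $\bar x$ in~\eqref{eq:near} and expand in the input about $\bar u$. By \eqref{eq:pred} and \eqref{eq:scales},
\[
\|y-F(\bar x,\bar u)-\bar B\xi\|\le C\big(L\delta+Lt+Mr^2+Lr\sqrt{\mu\delta}\big)\le CLt.
\]
Hence $Z$ lies in a box with axes $e_i$ and side lengths $C(r\sqrt{\lambda_i}+Lt)$. This box is covered by $C\prod_{i\le q}(1+r\bar\sigma_i/(Lt))$ balls of radius $Lt$.

\emph{Counting.} By~\eqref{eq:near}, the part of $Z$ in one such ball is within $CL\delta$ of the part of $Y$ in a concentric ball of radius $CLt$. By the definition of $d$, it is covered by $C(t/\delta)^d$ balls of radius $CL\delta$. Dividing the resulting volume bound for $Z$ by~\eqref{eq:tilevol}, we find that the number of occupied tiles is at most
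\[
C(t/\delta)^d\prod_{i=1}^q\frac{1+r\bar\sigma_i/(Lt)}{1+a\bar\sigma_i/(L\delta)}
=C(t/\delta)^d\,b^q\prod_{i=1}^q\phi(\bar\sigma_i),
\qquad\phi(\sigma)=\frac{\alpha+\sigma}{b\alpha+\sigma},\quad\alpha=\frac{Lt}r.
\]
The equality uses $ab/\delta=rs/\delta=r/t$.

If $r=1$, then $b=1$ and $\phi=1\le\psi$, which proves both claims in that case. Otherwise $r=t/\mu$ and $\alpha=L\mu$. From $b\ge r$ and $b\ge\sqrt{rs}=\sqrt{\delta/\mu}$ we get
\[
b\alpha\ge Lt,\qquad b\alpha\ge L\sqrt{\mu\delta}.
\]
The second inequality shows that $\phi\le\psi$. Singular values are $1$-Lipschitz in the operator norm, so $\sigma_i^\circ=\sigma_i(B_I(x^\circ,u^\circ))$ satisfies
\[
|\bar\sigma_i-\sigma_i^\circ|\le L\sqrt n\,t+M\sqrt m\,r+L\sqrt{\mu\delta}\le Cb\alpha\le C\alpha.
\]
Replacing $\bar\sigma_i$ by $\sigma_i^\circ$ thus changes the numerator and the denominator of $\phi$ by bounded factors. Therefore $\phi(\bar\sigma_i)\le C\phi(\sigma_i^\circ)\le C\psi(\sigma_i^\circ)$.
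\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:size}]
The vector $\lfloor x/t\rfloor$ takes at most $Ct^{-d}$ values on $Y$. There are $3^m$ patterns of saturation. For an unsaturated coordinate, $\lfloor u^{(i)}/r\rfloor$ takes at most $\min\{1/s,1+1/r\}\le2/b$ values. So at each level,
\begin{equation}\label{eq:groups}
\text{the number of labels with $|I|=q$ is at most }Ct^{-d}b^{-q}.
\end{equation}
Cauchy's interlacing theorem, applied to the principal submatrix $B_I^\top B_I$ of $B^\top B$, gives $\sigma_i(B_I)\ge\sigma_{i+m-q}(B)$. Since $\psi$ is nonincreasing and at least $1$, the product in Lemma~\ref{l:count} is at most $\cS(\delta)$. Each level therefore has at most $C\delta^{-d}\cS(\delta)$ survivors. At level $J$ we have $t=r=b=1$, so the second claim of Lemma~\ref{l:count} gives $|\cN_{k+1}|\le C\delta^{-d}$. Every survivor produces at most $3^m$ nodes, and there are $K(J+1)$ levels in all. This proves the node count.

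If $\mu=\delta$, and in particular if $M=0$, then $\psi=1$. Otherwise $L\mu=M$ and $\psi(\sigma)\le\min\{1+M/\sigma,\ \delta^{-1/2}\}$. Use the first bound for the $\rho$ largest singular values and the second for the rest.
\end{proof}

\subsection*{Supplemental Analysis: Convergence Rates}

\begin{lemma}\label{l:schedule}
Suppose that, for every $J\ge1$, pass $J$ costs at most $C_0KJ^\theta2^{pJ}$, where $p\ge1$ and $\theta\ge0$, and cost is counted in nodes or in model evaluations. Then a budget of $K\ell$, $\ell\ge2$, gives error at most $\kappa\Lambda\,\ell^{-1/p}(\log\ell)^{1+\theta/p}$. The constant $\kappa$ depends only on $C_0$, $\theta$, $n$ and $m$.
\end{lemma}

\begin{proof}
The initial plan and passes $1,\dots,J$ together cost at most $C_1KJ^\theta2^{pJ}$, where $C_1=2C_0+1$. If $\ell\ge C_12^p$, let $J\ge1$ be the largest integer with $C_1J^\theta2^{pJ}\le\ell$. Pass $J$ is then completed, $J\le\log_2\ell$, and by maximality
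\[
2^{-J}\le2\big(C_1(J+1)^\theta/\ell\big)^{1/p}.
\]
Theorem~\ref{t:error} gives the claim.

If $\ell<C_12^p$, it is enough to show that every plan has error at most $\sqrt m\,\Lambda$. Replacing an optimal input at time $k$ by any other changes $F$ and $R$ by at most $L\sqrt m$, and so loses at most $\gamma^kL\sqrt m\,(1+\gamma L_V)$. Summing over $k$ gives this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (a) follows from Theorem~\ref{t:size} and Lemma~\ref{l:schedule} with $\theta=1$.

For (b), at most $C\delta^{-(d+m)/2}$ cache cubes meet $Y\times U$, and each needs one evaluation. Because $R$ depends only on the state, the only other evaluations are one for each transition in Line~\ref{line:step} and one for the reward at each element of each $\cN_k$. The proof of Theorem~\ref{t:size} bounds their number by $CK\delta^{-d}$. A pass thus uses at most $CK2^{p_*J}$ evaluations, and Lemma~\ref{l:schedule} applies with $\theta=0$.
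\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:generic}]
Here $\mu=1$, we take $d=n$, and constants may also depend on $L$. For each level and each label attained on $X\times(U\cap s\mathbb Z^m)$, fix a pair $(x^\circ,u^\circ)$ with that label, independently of $E$. The count~\eqref{eq:groups} holds for these labels. Let $\Sigma_J(E)$ be the sum, over all levels and labels, of the first bound in Lemma~\ref{l:count} with $B+E$ in place of $B$. Whenever the trajectories of $F_E$ stay in $X$, pass $J$ generates at most $CK\Sigma_J(E)$ nodes.

Let $E$ be uniformly distributed. For one label, let $G=B_I(x^\circ,u^\circ)+E_I$ have columns $G_1,\dots,G_q$, and let $\Delta_i$ be the distance from $G_i$ to the span of the earlier columns. Then
\[
\prod_{i=1}^q\psi(\sigma_i(G))\le(2L)^q\det(G^\top G+\delta\,\mathrm{Id})^{-1/2}\le(2L)^q\prod_{i=1}^q(\Delta_i^2+\delta)^{-1/2}.
\]
The second inequality comes from Gram--Schmidt applied to the columns of $G$ stacked on $\sqrt\delta\,\mathrm{Id}$.

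Condition on $G_1,\dots,G_{i-1}$. Since $i\le m\le n$, some unit vector $e$ is orthogonal to them, and $\Delta_i\ge|e^\top G_i|$. One coordinate of $e$ has modulus at least $1/\sqrt n$, so $e^\top G_i$ has a density bounded by $\sqrt n/2$. The conditional expectation of $(\Delta_i^2+\delta)^{-1/2}$ is therefore at most
\[
1+\frac{\sqrt n}2\int_{-1}^1\frac{\mathrm d\tau}{\sqrt{\tau^2+\delta}}\le CJ.
\]
Taking these expectations in turn and using~\eqref{eq:groups} gives $\mathbb E\,\Sigma_J\le CJ^{m+1}2^{nJ}$. The series $\sum_J\Sigma_J(E)/(J^{m+3}2^{nJ})$ has finite expectation, so its terms are bounded for almost every $E$. Apply Lemma~\ref{l:schedule} with $p=n$ and $\theta=m+3$.
\end{proof}

\subsection*{Supplemental Analysis: Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
A plan yields an estimate with the same error after $K+1$ further evaluations. Since $c$ may depend on $K$, it suffices to treat estimates.

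Put $\nu=n$ in (a) and $\nu=n+m$ in (b). Fix a smooth $\varphi:\R^\nu\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^\nu$ and has support in $(-\frac12,\frac12)^\nu$. Divide $[\frac14,\frac12]^\nu$ into at least $2N$ cubes of side
\[
h=\frac1{4\lceil(2N)^{1/\nu}\rceil}.
\]
For a cube $Q$ with center $z_Q$, let $\varphi_Q(z)=\varphi((z-z_Q)/h)$. We construct a base problem and one alternative for each $Q$. The alternative can be told from the base problem only by an evaluation in the interior of $Q$, and its optimal value is larger by at least some $\Delta>0$.

On the base problem the algorithm visits the interiors of at most $N$ cubes, so it misses some fixed $Q$ with probability at least $1/2$. On this event, with the same random seed, it returns the same estimate for the alternative $Q$. One of the two problems therefore has expected error at least $\Delta/4$. It remains to obtain $\Delta$ of order $h$ in (a) and of order $h^2$ in (b).

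\emph{(a)} Let $F(x,u)$ consist of the first $n$ coordinates of the vector $(u,x)$, with $X=[0,1]^n$, $x_0=0$ and $D=0$. Then $\rho=\min\{n,m\}$, and every state is reachable at time $n$. The base reward is $R=0$, and the alternative is $R=h\varphi_Q(x)$, whose Lipschitz constant does not depend on $h$. We can take $\Delta=\gamma^nh$.

\emph{(b)} Let $\beta=0$ in the base problem and $\beta=h^2\varphi_Q(x,u)$ in the alternative, with $z_Q=(x_Q,u_Q)$. The first two derivatives of $\beta$ are bounded independently of $h$. For $n\ge2$, take $X=[0,1]^n$, $x_0=0$ and
\begin{gather*}
F(x,u)=\big(u^{(1)},\ \tfrac12x^{(1)}+\beta(x,u),\ x^{(2)},\dots,x^{(n-1)}\big),\\
R(x)=\tfrac12+\tfrac12x^{(2)}-\tfrac\gamma4x^{(1)},\qquad D(x)=\tfrac12x^{(2)}.
\end{gather*}
The map $F$ takes values in $X$, and the return of any plan telescopes to
\[
\tfrac12\sum_{k<K}\gamma^k+\tfrac12\sum_{k<K}\gamma^{k+1}\beta(x_k,u_{k+1}).
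\]
Choose $u_n^{(1)}=x_Q^{(1)}$ and $u_{n-i+1}^{(1)}=2x_Q^{(i)}$ for $2\le i\le n$. Each coordinate of $x_n$ has received the term $\beta$ at most once, so $\|x_n-x_Q\|_\infty\le h^2\le h/4$. With $u_{n+1}=u_Q$, the alternative has $\beta(x_n,u_{n+1})=h^2$. We can take $\Delta=\frac12\gamma^{n+1}h^2$.

For $n=1$, fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $[0,\frac12]$ and $\chi(1)=1$. Take $X=[0,1]$, $x_0=1$, $D=0$ and
\[
F(x,u)=\chi(x)\frac{1+u^{(1)}}4+\beta(x,u),\qquad R(x)=\max\{0,\min\{x,\tfrac14-x\}\}.
\]
In the base problem $x_1\in[\frac14,\frac12]$ and all later states are $0$, so $V^*=0$. In the alternative one can reach $x_1=x_Q$ and then $x_2=h^2\le\frac1{16}$. Since $K\ge3$, we can take $\Delta=\gamma^2h^2$.
\end{proof}

\end{document}
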